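# Polynomial-Time Likelihood Computation for a Model of Network Formation with Complementarities and Arbitrary Link Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential random graph model (ERGM) of Mele and Zhu, which has two-stars, triangles and a separate payoff for every pair of nodes. Suppose that the two-star and triangle coefficients are fixed and make adjacent links strict complements: $\beta>0$ and $\beta+4\gamma>0$. We prove that the normalizing constant can be approximated to any relative accuracy, and the model approximately sampled, in randomized polynomial time. We make no assumption on the matrix of link payoffs, and the externalities need not be weak. The algorithm uses a mean-field approximation that factorizes over nodes instead of links. On $n$ nodes, its error in the log-normalizing constant is $O(\log n)$, uniformly in the payoffs. The degree of the polynomial running time depends on $\beta$ and $\gamma$.

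*Keywords: Networks, Strategic Complementarities, Structured Mean-Field, Approximate Counting, Supermodularity*

## 1. Introduction

This paper asks whether the likelihood of a strategic network formation model can be computed efficiently when players are heterogeneous and externalities are strong. We work with the model of Mele and Zhu (2017). Players value direct links, popular friends and common friends, and the long-run law of the network is an ERGM (Mele, 2017).

The normalizing constant $Z_n$ of this law is a sum over all networks on $n$ nodes. The Markov chains commonly used to estimate it can need exponential time, even with identical players and positive externalities (Bhamidi et al., 2011). Mele and Zhu replace $\log Z_n$ by its best approximation with independent links. Using Chatterjee and Dembo (2016), they bound the error by $O(n^{9/5}(\log n)^{1/5})$ for bounded payoffs. The inequality of Augeri (2021), with the complexity estimate of Eldan (2018), lowers this to $O(n^{3/2})$. Likelihood ratios and posterior distributions, however, are sensitive to errors of order one. Mele and Zhu close their paper by asking whether another factorization can do better.

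We answer this question when adjacent links are strict complements. We attach an auxiliary variable to each node, a noisy measurement of its degree, and treat these $n$ variables as independent. Our first result is that the error of this approximation is $O(\log n)$ for every matrix of link payoffs.

Our main result, under the same condition, is a fully polynomial randomized approximation scheme for $Z_n$, together with a polynomial-time sampler. The $\binom n2$ payoffs may be unrelated to each other and of any size, and any set of links may be fixed in advance. The result therefore covers continuous and pair-specific covariates, forbidden links, partially observed networks and phase transitions. It also gives a polynomial-time method for maximizing the true likelihood over a fixed number of parameters.

To our knowledge, no polynomial-time algorithm was known for general payoffs and strong externalities, even without triangles. Bresler et al. (2024) sample homogeneous models at low temperature by starting the chain in the dominant phase. Magnanini (2026) finds the limit of $n^{-2}\log Z_n$ with finitely many node types. Choi (2025) analyzes a regularized version of the Mele–Zhu estimator. On the negative side, Bannister et al. (2014) prove inapproximability with pair-specific payoffs and a negative triangle weight that grows with $n$.

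Complementarity alone is not known to make such sums tractable. Jerrum and Sinclair (1993) treat ferromagnetic Ising models whose external fields share a sign. With arbitrary fields the problem is equivalent to counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). The recent general algorithm of Liu and Yin (2026) solves that problem on $m$ vertices in time $\exp(\tilde O(m^{1/3}))$. The algorithm of Koehler et al. (2022) allows arbitrary fields, but its time is exponential in the number of large eigenvalues of the interaction. A strong two-star term has $n$ of them.

Several of our tools are borrowed. The auxiliary variables are a lattice version of the Hubbard–Stratonovich transform, applied to the two-star model by Park and Newman (2004) and Mukherjee and Xu (2023). Bounding a mean-field error by conditioning on observations follows Jain et al. (2019), Eldan (2020) and El Alaoui and Montanari (2022). Koehler (2019) solves ferromagnetic mean-field problems by submodular optimization; see also Bach (2019). The passage from a polynomial factor to arbitrary accuracy is due to Sinclair and Jerrum (1989).

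Section 2 describes the model and the approximation, and Section 3 states the results. Section 4 gives the algorithm and Section 5 concludes. The proofs are in the Appendix.

## 2. Network formation model and variational methods

### 2.1. Exponential random graph models

Let $E$ be the set of the $N=\binom n2$ pairs of nodes. For $x\in[0,1]^E$ put

$$d_i(x)=\sum_{j\ne i}x_{ij},\qquad S(x)=\sum_i\sum_{j<k}x_{ij}x_{ik},\qquad T(x)=\sum_{i<j<k}x_{ij}x_{jk}x_{ik},$$

with $x_{ii}=0$. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $\sigma(t)=1/(1+e^{-t})$. In this notation the potential of Mele and Zhu is

$$Q_n(g)=2\sum_{e\in E}\alpha_eg_e+\frac{\beta}{2n}\sum_i d_i(g)^2+\frac{4\gamma}{n}T(g),\qquad g\in\{0,1\}^E. \tag{2.1}$$

The likelihood is $\pi_n(g)=e^{Q_n(g)}/Z_n$. A *partial network* $o$ assigns values in $\{0,1\}$ to some of the pairs, possibly none. We write $Z_n(o)$ for the sum of $e^{Q_n(g)}$ over the networks that agree with $o$.

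### 2.2. Strategic complementarities

The presence of link $ik$ raises the marginal surplus of link $ij$ by $(\beta+4\gamma g_{jk})/n$. We require this to be positive for both values of $g_{jk}$.

**ASSUMPTION 2.1.** For a fixed $K\ge1$, both $\beta$ and $\beta+4\gamma$ lie in $[1/K,K]$.

The substitution $g\mapsto1-g$ turns (2.1), up to an explicit constant, into a potential of the same form with coefficients $(\beta+4\gamma,-\gamma)$. It preserves Assumption 2.1. If $\gamma<0$ we make this substitution first, so from now on $\gamma\ge0$.

### 2.3. Variational approximation over nodes

Set $\theta=\beta/2$ and $\lambda=4\gamma$. For a vector of *fields* $b\in\mathbb R^E$ define

$$H_b(x)=\langle b,x\rangle+\frac\theta nS(x)+\frac\lambda nT(x),\qquad \Lambda(b)=\log\sum_{x\in\{0,1\}^E}e^{H_b(x)}.$$

Let $P_b$ be the law proportional to $e^{H_b}$, with expectation $\mathbb E_b$. With $a_e=2\alpha_e+\theta/n$ we have $Q_n(g)=H_a(g)+\frac{\theta}{2n}|d(g)|^2$.

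Draw $g\sim\pi_n$. Independently draw integers $\xi_1,\dots,\xi_n$, each equal to $k$ with probability $e^{-\theta k^2/2n}/\Theta_n$, where $\Theta_n$ is the normalizer. Put

$$\phi_i=\frac\theta n\big(d_i(g)+\xi_i\big),\qquad a^\phi_{ij}=a_{ij}+\phi_i+\phi_j. \tag{2.2}$$

Expanding the square shows that, given $\phi$, the network has law $P_{a^\phi}$. It also shows that a point $\phi\in(\frac\theta n\mathbb Z)^n$ has probability $e^{F(\phi)}/(\Theta_n^nZ_n)$, where

$$F(\phi)=\Lambda(a^\phi)-\frac n{2\theta}|\phi|^2.$$

Let $\Gamma=\frac\theta n\mathbb Z\cap[-\theta,2\theta]$. For a product law $q$ on $\Gamma^n$ with entropy $\mathcal H(q)$, set

$$\mathcal L(q)=\mathbb E_qF+\mathcal H(q)-n\log\Theta_n. \tag{2.3}$$

Then $\log Z_n-\mathcal L(q)$ is the Kullback–Leibler divergence of $q$ from the law of $\phi$. The corresponding approximation of $\pi_n$ draws independent node effects from $q$, and then draws the network from $P_{a^\phi}$.

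## 3. Theoretical results

### 3.1. Error of the node-level approximation

**THEOREM 3.1.** *Under Assumption 2.1 there is $C=C(K)$ such that, for all $n\ge2$ and all $\alpha\in\mathbb R^E$,*

$$0\le\log Z_n-\max_q\mathcal L(q)\le C\log n,$$

*where the maximum is over product laws on $\Gamma^n$.*

For the scaled constant $\psi_n=n^{-2}\log Z_n$ of Mele and Zhu, the error is $O(n^{-2}\log n)$.

The mechanism is as follows. A node can be torn between two very different degrees only if a positive fraction of its links respond to incentives. Many pairs of such nodes must then share many potential partners, and the two-star term couples each such pair with strength of order one. This coupling lets us reveal noisy aggregates of $\phi$ while keeping all correlations nonnegative. The aggregates carry only $O(\log n)$ information, and once they are known, the covariances of the $\phi_i$ have bounded sum on average.

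### 3.2. Computation of the likelihood

We count arithmetic operations, exponentials and logarithms at unit cost.

**THEOREM 3.2.** *Under Assumption 2.1 there are $C=C(K)$ and randomized algorithms that do the following for every $n$, every $\alpha\in\mathbb R^E$, every partial network $o$ and every $\varepsilon\in(0,1)$.*

1. *In time $C(n/\varepsilon)^C$, return $\hat Z$ such that $|\log\hat Z-\log Z_n(o)|\le\varepsilon$ with probability at least $3/4$.*
2. *In time $C(n+\log(1/\varepsilon))^C$, return a network whose law is within total variation distance $\varepsilon$ of $\pi_n(\cdot\mid o)$.*

The median of $O(k)$ independent runs in part 1 fails with probability at most $2^{-k}$.

**COROLLARY 3.1.** *Let $\alpha=\sum_{j=1}^kt_jz^{(j)}$, where $k$ is fixed and the covariates $z^{(j)}\in\mathbb R^E$ have entries of absolute value at most $n$. Let $(t,\beta,\gamma)$ range over a fixed compact box on which Assumption 2.1 holds. For any full or partial network $o$, one can find parameters whose log-likelihood $\log(Z_n(o)/Z_n)$ is within $\varepsilon$ of the maximum over the box. The method succeeds with probability at least $3/4$ and takes time polynomial in $n$ and $1/\varepsilon$.*

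The log-likelihood here is not divided by $n^2$.

## 4. Approximation algorithm for the normalizing constant

The objective (2.3) is supermodular in the tail probabilities of the marginals of $q$, so it can be maximized globally if $F$ can be evaluated. But $F$ contains another ERGM constant. We therefore construct a bounded number of product sets, called *windows*, on which $F$ is computable and which together carry at least half of the law of $\phi$.

The construction uses the independent-link objective

$$\Phi_b(\mu)=H_b(\mu)-\sum_e\big[\mu_e\log\mu_e+(1-\mu_e)\log(1-\mu_e)\big].$$

Define

$$J(\phi,\mu)=\Phi_{a^\phi}(\mu)-\frac n{2\theta}|\phi|^2,\qquad J(\phi)=\max_{\mu\in[0,1]^E} J(\phi,\mu),\qquad J^*=\max_{\phi\in\mathbb R^n}J(\phi).$$

The *global deficits* are $D(\phi,\mu)=J^*-J(\phi,\mu)$ and $D(\phi)=J^*-J(\phi)$.

Let $J_i(s,r\mid\phi,\mu)$ be the value of $J(\phi,\mu)$ after $\phi_i$ is replaced by $s\in\mathbb R$ and the row $\mu_i=(\mu_{ij})_{j\ne i}$ by $r\in[0,1]^{n-1}$. The *deficits of node $i$* are

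$$D_i(s,r\mid\phi,\mu)=\max_{s',r'}J_i(s',r'\mid\phi,\mu)-J_i(s,r\mid\phi,\mu),\qquad D_i(s\mid\phi,\mu)=\min_rD_i(s,r\mid\phi,\mu).$$

Finally, let $W$ be the symmetric matrix with zero diagonal and entries $w_{ij}=\sigma'(a_{ij})$. These entries measure how much each link responds to incentives. The positive constants $\ell,\delta,\delta'$ below depend only on $K$ and are chosen in the Appendix.

**ALGORITHM 1.**

*Step 1.* Find a set $\mathcal Y\subset\mathbb R^n$ of bounded size such that every $\phi\in\Gamma^n$ has $|W\phi-y|\le\delta'n^{3/2}$ for some $y\in\mathcal Y$.

*Step 2.* For each $y\in\mathcal Y$, find $\phi^y\in\Gamma^n$ that maximizes $J(\phi)-\frac\ell{2n}|W\phi-y|^2$ to within $1$. Then find $\mu^y$ that maximizes $J(\phi^y,\cdot)$ to within $1$. Keep $y$ if $D(\phi^y,\mu^y)\le\delta n^2$.

*Step 3.* For each $y$ that is kept, form the window

$$\mathcal W^y=\prod_i\Gamma_i,\qquad\Gamma_i=\{s\in\Gamma:\ D_i(s\mid\phi^y,\mu^y)\le\delta n\}.$$

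*Step 4.* For each window, maximize $\mathcal L(q)$ to within a bounded error over the product laws supported on it. Return the largest value.

The deficits tested in Steps 2 and 3 may be evaluated with a bounded additive error.

**PROPOSITION 4.1.** *Suppose that Assumption 2.1 holds, that $n\ge n_0(K)$, and that $\max_e|a_e|\le n$. Then Algorithm 1 can be run in polynomial time, and with probability at least $3/4$ its output is within $C(K)\log n$ of $\log Z_n$.*

Fixing a link amounts to giving it a very large or very negative payoff. Algorithm 1 therefore also approximates every $Z_n(o)$ within a polynomial factor. A random walk on the tree of partial networks then gives Theorem 3.2.

## 5. Conclusions and future work

When adjacent links are strict complements, the likelihood of the Mele–Zhu model can be computed to any accuracy in randomized polynomial time, however heterogeneous the payoffs are. The independent-link approximation locates the relevant regions, and a factorization over nodes removes all but a logarithmic error.

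Several questions remain. The exponent in our running time is large and depends on $K$, and we do not claim that the algorithm is practical as it stands. The proof does not cover the boundary $\beta=0$, or links that are substitutes. We do not know whether a deterministic algorithm exists. Finally, our results concern the computation of the maximum likelihood estimator, and do not address its consistency.

## APPENDIX

The constants $c,C>0$ depend only on $K$ and may change from line to line. They do not depend on a small parameter until that parameter has been fixed. We take $n$ large after all such parameters are fixed.

A function $f$ on a product of subsets of $\mathbb R$ is *supermodular* if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$. Equivalently, all its mixed differences

$$\Delta_i\Delta_jf=f(s',t')-f(s,t')-f(s',t)+f(s,t)$$

are nonnegative. Here $s<s'$ and $t<t'$ are values of coordinates $i\ne j$, and the other coordinates are fixed. The law proportional to $e^f$ is then called *log-supermodular*.

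The FKG inequality (Fortuin et al., 1971) says that increasing functions are nonnegatively correlated under a log-supermodular law on a finite product. Consequently the mean of an increasing function cannot fall when an increasing function is added to $f$.

The *local field* $h_e(x)=\partial H_b(x)/\partial x_e$ does not depend on $x_e$. With $\bar h=2\theta+\lambda$,

$$0\le h_e(x)-b_e\le\bar h,\qquad e^{-|z|}\le\frac{\sigma'(t+z)}{\sigma'(t)}\le e^{|z|}. \tag{A.1}$$

The function $\Phi_b$ is supermodular, and its maximizers satisfy $\mu_e=\sigma(h_e(\mu))$. We also use the cut norm

$$\|x\|_\square=\max_{r,r'\in[0,1]^n}\Big|\sum_{j\ne k}x_{jk}r_jr'_k\Big|\le2\|x\|.$$

### A.1. Preliminary lemmas

Write $\operatorname{gap}(f)=\log\sum e^f-\max_q\{\mathbb E_qf+\mathcal H(q)\}$, where the maximum is over product laws. Let $I$ denote mutual information.

**LEMMA A.1.** *Let $X$ have law proportional to $e^f$ on a product of $p$ finite subsets of $\mathbb R$. Suppose that $\Delta_i\Delta_jf\le L(s'-s)(t'-t)$ always holds, where $L\ge0$. If the conditional law of $X$ given an observation $Y$ is log-supermodular, then*

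$$\operatorname{gap}(f)\le I(X;Y)+\frac L2\,\mathbb E\operatorname{Var}\Big(\sum_iX_i\,\Big|\,Y\Big).$$

*In particular, if such an $f$ is supermodular on $\{0,1\}^p$, then $\operatorname{gap}(f)\le p\sqrt L$.*

*Proof.* We use a covariance comparison in the manner of Newman (1980). Condition on $Y$. Let $X'$ be independent of $X$, with the same marginals and independent coordinates. Replace $X_1,X_2,\dots$ by $X_1',X_2',\dots$ in turn.

Let $s_0<s_1<\cdots$ be the values of coordinate $k$. Given $X'_{<k}$, replacing $X_k$ lowers the mean of $f$ by

$$\sum_{m\ge1}\operatorname{Cov}\big(\mathbf 1\{X_k\ge s_m\},\ f(X'_{<k},s_m,X_{>k})-f(X'_{<k},s_{m-1},X_{>k})\big).$$

Subtracting the second argument from $L(s_m-s_{m-1})\sum_{j>k}X_j$ leaves an increasing function. By FKG the sum is at most $L\sum_{j>k}\operatorname{Cov}(X_k,X_j)$. The total loss is therefore at most $\frac L2\operatorname{Var}(\sum_iX_i\mid Y)$.

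The entropy of $X'$ is at least the conditional entropy of $X$. Now use $\log\sum e^f=\mathbb Ef(X)+\mathcal H(X\mid Y)+I(X;Y)$.

For the last claim, let $Y$ be $X$ plus independent Gaussian noise of variance $1/t$ in each coordinate. Conditioning adds a separable function to $f$. The information is at most $pt/8$, and the expected conditional variance is at most $p/t$. Take $t=2\sqrt L$. The case $L=0$ is trivial. ∎

Since $H_b$ is multilinear with mixed differences in $[0,C/n]$, we obtain for every $b$

$$\max\Phi_b\le\Lambda(b)\le\max\Phi_b+Cn^{3/2}. \tag{A.2}$$

The same statement holds, with error $C\sqrt n$, for the $n-1$ links of one node given all the other links.

**LEMMA A.2.** *There is $\ell=\ell(K)>0$ such that $F(\phi)-\frac\ell{2n}|W\phi|^2$ and $J(\phi)-\frac\ell{2n}|W\phi|^2$ are supermodular on $[-\theta,2\theta]^n$.*

*Proof.* The mixed derivative of $\frac1{2n}|W\phi|^2$ is $\frac1n\sum_kw_{ik}w_{jk}$. Under $P_{a^\phi}$, FKG gives

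$$\partial_i\partial_jF=\operatorname{Cov}(d_i,d_j)\ge\sum_{k\ne i,j}\operatorname{Cov}(X_{ik},X_{jk})\ge\sum_{k\ne i,j}\mathbb E\operatorname{Cov}(X_{ik},X_{jk}\mid\text{other links}).$$

The last step uses that the two conditional means increase with the other links. The conditional law of the pair is proportional to $\exp(hx+h'x'+\iota xx')$, with $h=a_{ik}+O(1)$, $h'=a_{jk}+O(1)$ and $\theta/n\le\iota\le C/n$. Its covariance is

$$\frac{e^{h+h'}(e^\iota-1)}{(1+e^h+e^{h'}+e^{h+h'+\iota})^2}\ge\frac cnw_{ik}w_{jk}.$$

For $J$, let $\mu(\phi)$ be the largest maximizer of $\Phi_{a^\phi}$. It increases with $\phi$ (Topkis, 1978). By the fixed point equation and (A.1), raising $\phi_i$ by $t$ raises $\mu_{ik}$ by at least $cw_{ik}t$. Through the two-star term, this raises $\mu_{jk}$ by at least $cw_{ik}w_{jk}t/n$. Finally, $d_j(\mu(\phi))$ is a subgradient in $\phi_j$ of the convex function $\phi\mapsto\max\Phi_{a^\phi}$. Sum over $k$ and integrate in $\phi_j$. ∎

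**LEMMA A.3.** *Let $\mathcal O\subset\{0,1,\dots,m\}^p$ be defined by an acyclic set of constraints $z_k\ge z_l$. Let $f:\mathcal O\to[-B,B]$ be supermodular, with $B\ge1$. Given values of $f$ with error at most $\varepsilon/(10pm)$, one can maximize $f$ to within $\varepsilon$ in time polynomial in $p,m,B$ and $1/\varepsilon$.*

*Proof.* Encode $z$ by the $pm$ indicators $\mathbf 1\{z_k\ge j\}$. Then $\mathcal O$ is the set of vertices of an order polytope. The extension $\hat f(x)=\int_0^1f(\mathbf 1\{x>t\})\,dt$ is concave on this polytope. The increments of $f$ along a maximal chain through the level sets of $x$ form a supergradient at $x$ (Lovász, 1983; Fujishige, 2005).

Inexact values change the inner product of this vector with any difference of feasible points by at most $\varepsilon/5$. Projected supergradient ascent therefore visits a point with $\hat f\ge\max f-\varepsilon/2$ within $O((Bpm/\varepsilon)^2)$ steps. One of the level sets of that point is at least as good. Return the queried set with the largest reported value. ∎

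### A.2. Stable fields

Let $\kappa=\min\{1,\theta/4\}$. We call $b$ *$\eta$-stable at $\mu$* if, for $\nu\in[0,1]^E$, the difference $\Phi_b(\nu)-\Phi_b(\mu)$ is at most

- **(S0)** $\eta$, when $\nu$ and $\mu$ differ in one link;
- **(S1)** $\eta n-\kappa\|\nu-\mu\|^2/n$, when they differ only in the links of one node;
- **(S2)** $\eta n^2-\kappa\|\nu-\mu\|^2/n^2$, always.

Changing every field by at most $t$ gives an $(\eta+t)$-stable vector at the same $\mu$. Put $p_e=\sigma(h_e(\mu))$. Then (S0) says that the Bernoulli divergence $\mathrm{KL}(\mu_e\|p_e)$ is at most $\eta$, so $2(\mu_e-p_e)^2\le\eta$.

**LEMMA A.4.** *Fix $\eta\in(0,1)$ and let $X\sim P_b$. Each of the following holds outside an event of probability $e^{-c(\eta)n}$.*

1. *Under (S2), $\|X-\mu\|_\square\le C\sqrt\eta\,n^2$.*
2. *Under (S1) and (S2), $\max_e|h_e(X)-h_e(\mu)|\le C\eta^{1/4}$.*

*Proof.* For $u\in[-2,2]^E$, (A.2) and (S2) give

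$$\log\mathbb E_be^{t\langle u,X-\mu\rangle}\le\max_\nu\{\Phi_b(\nu)-\Phi_b(\mu)+t\langle u,\nu-\mu\rangle\}+Cn^{3/2}\le(2\eta+t^2/\kappa)n^2.$$

Take $t=\pm\sqrt\eta$. Then $|\langle u,X-\mu\rangle|\le C\sqrt\eta\,n^2$ except with probability $2e^{-\eta n^2}$. A union bound over the $4^n$ pairs $r,r'\in\{0,1\}^n$ proves part 1.

Now condition on the links that avoid node $i$, and suppose that they satisfy the cut norm bound. Replacing them by their values in $\mu$ changes the Hamiltonian of row $i$ by at most $C\sqrt\eta\,n$, uniformly over the row. The conditional model therefore satisfies (S1) with $C\sqrt\eta$ in place of $\eta$.

Repeat the computation above for this row. For any $u\in[0,1]^{n-1}$ determined by the conditioning, it gives $|\langle u,X_i-\mu_i\rangle|\le C\eta^{1/4}n$, except with probability $2e^{-\sqrt\eta\,n}$. Apply this bound to the degrees and to both terms of

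$$\sum_k(X_{ik}X_{jk}-\mu_{ik}\mu_{jk})=\sum_kX_{jk}(X_{ik}-\mu_{ik})+\sum_k\mu_{ik}(X_{jk}-\mu_{jk}),$$

where $k\ne i,j$. A union bound over pairs proves part 2. ∎

The next result is a heterogeneous counterpart of the mixing within a phase studied by Bresler et al. (2024).

**PROPOSITION A.1.** *There is $\eta_0=\eta_0(K)>0$ such that the following hold whenever $b$ is $\eta_0$-stable at $\mu$.*

1. *Given $\mu$, one can compute $\Lambda(b)$ in polynomial time, with any inverse polynomial error and failure probability.*
2. *Suppose that $0\le b'_e-b_e\le\eta_0$ for all $e$, and put $z_e=\sigma'(b_e)(b_e'-b_e)$. Then for every node $j$,*

$$\mathbb E_{b'}d_j-\mathbb E_bd_j\le Cd_j(z)+C\|z\|/n+e^{-cn},\qquad \mathbb E_{b'}\|X\|-\mathbb E_b\|X\|\le C\|z\|+e^{-cn}.$$

*Proof.* We choose small constants $\tau$, $\chi$ and $\eta=2\eta_0$, in this order. Steps 1 and 2 use only $\eta$-stability, the value of $\kappa$, and the bounds $0\le\theta,\lambda\le K$.

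*Step 1: contracting weights.* Let $v_e=\sigma'(h_e(\mu))$. Let $A^\mu$ be the symmetric matrix indexed by $E$ whose entry at $(ij,ik)$ is $(\theta+\lambda\mu_{jk})/n$, and whose other entries are zero. We find $\omega\in[1,C]^E$ such that, coordinatewise,

$$A^\mu(v\omega)\le\omega-\tfrac12. \tag{A.3}$$

Assume $\eta\le\tau^4$. Let $\mu^+$ maximize $\Phi_b(\nu)+\tau\|\nu\|$ over $\nu\ge\mu$. Put $u=\mu^+-\mu$ and $U=\max_id_i(u)/n$. By (S2), $\kappa\|u\|^2/n^2\le\tau\|u\|+\eta n^2$, so $\|u\|\le C\tau n^2$.

Optimality in one coordinate gives $\mu_e^+=\max\{\mu_e,\sigma(h_e(\mu^+)+\tau)\}$. With (S0), this yields

$$u_e=\sigma(h_e(\mu^+)+\tau)-\sigma(h_e(\mu))+O(\tau^2). \tag{A.4}$$

In particular $\max_eu_e\le C(\tau+U)$.

Let node $i$ attain $U$. Consider the gain in $\Phi_b$ from raising row $i$ from $\mu_i$ to $\mu_i^+$. With the other links at $\mu^+$, the gain is at least $-\tau nU$, by optimality. With the other links at $\mu$, it is at most $\eta n-\kappa nU^2$, by (S1). The two gains differ by at most $C\|u\|\max_eu_e/n$. Hence

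$$\kappa U^2\le\eta+\tau U+C\tau(\tau+U).$$

Thus $U\le C\tau$ and $\max_eu_e\le C\tau$.

Define $\omega_e=1+(h_e(\mu^+)-h_e(\mu))/\tau\in[1,C]$. Then $\omega=1+A^\mu u/\tau+O(\tau)$, while (A.4) gives $u=\tau v\omega+O(\tau^2)$. So $\omega=1+A^\mu(v\omega)+O(\tau)$, and a small $\tau$ gives (A.3).

*Step 2: coupling.* The *clipped chain* picks a uniform link $e$ and a uniform $R\in[0,1]$. It projects the current local field onto $[h_e(\mu)-\chi,h_e(\mu)+\chi]$, obtaining $\tilde h$, and sets $x_e=\mathbf 1\{R\le\sigma(\tilde h)\}$.

Run two copies $x,x'$ for $3n^3$ steps, with fields $b$ and $b'$. Use the same pairs $(e,R)$ in both, and the same intervals, namely those defined by $b$. If $\eta$ is small relative to $\chi$, Lemma A.4 applies to both field vectors. It shows that copies started from $P_b$ and $P_{b'}$ agree with the stationary Glauber dynamics throughout, except with probability $e^{-cn}$.

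After $n^3$ steps every link has been updated, except with probability $e^{-cn}$. From then on $x,x'\le B$, whatever the initial states. Here $B_e$ indicates that the last number $R$ used at $e$ was at most $\sigma(h_e(\mu)+\chi)$. Given the sequence of links, the $B_e$ are independent with means at most $\mu_e+2\chi$. By Hoeffding's inequality and (A.3), for small $\chi$,

$$e^\chi A^B(v\omega)\le\omega-\tfrac14 \tag{A.5}$$

holds at each such time, except with probability $e^{-cn}$.

Let $y_e=|x_e-x_e'|$. The two update probabilities at $e$ differ by at most $e^\chi v_e(A^By)_e+Cz_e$. On the event (A.5), the symmetry of $A^B$ bounds the expected change in one step:

$$\begin{aligned}
&\text{of }\textstyle\sum_e\omega_ey_e&&\text{by }\ N^{-1}\big(-\tfrac14\|y\|+C\|z\|\big),\\
&\text{of }\textstyle\sum_{e\ni j}\omega_ey_e&&\text{by }\ N^{-1}\big(-\tfrac14d_j(y)+C\|y\|/n+Cd_j(z)\big).
\end{aligned}$$

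The second line uses that a link avoiding $j$ is adjacent to only two links of $j$.

The first recursion gives $\mathbb E\|y\|\le C\|z\|+e^{-cn}$ from time $2n^3$ on. The second then gives $\mathbb Ed_j(y)\le Cd_j(z)+C\|z\|/n+e^{-cn}$ at time $3n^3$. This proves part 2. With $b'=b$, it also shows that the clipped chain started anywhere samples $P_b$ within total variation distance $e^{-cn}$.

*Step 3: the constant.* For $t\in[0,1]$ let $H^t=tH_b+(1-t)\langle h(\mu),\cdot\rangle$. This is a model of the same form, with coefficients $(t\theta,t\lambda)$. At $t=0$, changing $\mu_e$ to $\nu_e$ changes its independent-link objective by

$$\mathrm{KL}(\mu_e\|p_e)-\mathrm{KL}(\nu_e\|p_e)\le2\eta_0-(\nu_e-\mu_e)^2.$$

So $H^0$, and hence every $H^t$, is $2\eta_0$-stable at $\mu$ with the same $\kappa$. Step 2 samples each of these models. Moreover,

$$\Lambda(b)=\sum_e\log(1+e^{h_e(\mu)})+\int_0^1\mathbb E_{H^t}\big[H_b(X)-\langle h(\mu),X\rangle\big]\,dt.$$

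The random variable is $O(n^2)$ and its mean increases with $t$. A Riemann sum of Monte Carlo averages proves part 1. ∎

### A.3. The windows

We first collect four elementary facts. In them $\phi,\phi'\in[-\theta,2\theta]^n$ and $s\in[-\theta,2\theta]$.

*Rigidity.* Completing the square gives

$$D(\phi,\mu)\ge\frac n{2\theta}\Big|\phi-\frac\theta nd(\mu)\Big|^2,\qquad D_i(s,r\mid\phi,\mu)\ge\frac n{2\theta}\Big(s-\frac\theta n\|r\|\Big)^2. \tag{A.6}$$

The first bound is at least $\frac1{2\theta}(\sum_i\phi_i-2\theta\|\mu\|/n)^2$. Apply it to $\mu\vee\nu$ and $\mu\wedge\nu$, whose norms differ by $\|\mu-\nu\|$, and use supermodularity. Do the same for rows. This gives

$$D(\phi,\mu)+D(\phi,\nu)\ge\frac{\theta\|\mu-\nu\|^2}{n^2},\qquad D_i(s,r\mid\phi,\mu)+D_i(s,r'\mid\phi,\mu)\ge\frac{\theta\|r-r'\|^2}{4n}. \tag{A.7}$$

Hence $a^\phi$ satisfies (S2) at $\mu$ with $\eta=2D(\phi,\mu)/n^2$. It satisfies (S1) with $\eta=2\max_iD_i(\phi_i,\mu_i\mid\phi,\mu)/n$.

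*Continuity.* Directly from the definitions,

$$\begin{aligned}|D(\phi,\mu)-D(\phi',\mu)|&\le Cn\|\phi-\phi'\|,\\ |D_i(s\mid\phi,\mu)-D_i(s\mid\phi',\mu')|&\le2\|\phi-\phi'\|+C\|\mu-\mu'\|_\square/n.\end{aligned} \tag{A.8}$$

*Location.* Put $V_i=\frac1n\sum_jw_{ij}$ and $m_i=\frac\theta n\sum_{j\ne i}\sigma(a_{ij})$. By (A.1), an optimal link probability equals $\sigma(a_{ij})+O(w_{ij})$. Applying (A.6) at the optimal $\mu$ or $r$ gives

$$\begin{aligned}|\phi_i-m_i|&\le CV_i+\rho_i\quad\text{for some }\rho\ge0\text{ with }|\rho|^2\le CD(\phi)/n,\\ |s-m_i|&\le CV_i+C\sqrt{D_i(s\mid\phi,\mu)/n}.\end{aligned} \tag{A.9}$$

*Small displacements.* Suppose that $0\le u_i\le\min\{3\theta,CV_i+\rho_i\}$ for all $i$. Then

$$|\rho|^2\le C\zeta^2n\ \text{ and }\ |Wu|^2\le C\zeta^2n^3\quad\Longrightarrow\quad\|u\|\le C\sqrt\zeta\,n. \tag{A.10}$$

Indeed, $\sum_iV_iu_i=\|Wu\|/n\le C\zeta n$, so $|u|^2\le C\sum_iV_iu_i+3\theta\|\rho\|\le C\zeta n$.

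The set $\mathcal Y$ of Step 1 exists for the following reason. The Frobenius norm of $W$ is at most $n$, so at most $(4\theta/\delta')^2$ eigenvalues exceed $\delta'n/(4\theta)$ in absolute value. Every $W\phi$ has length at most $2\theta n^{3/2}$ and lies within $\delta'n^{3/2}/2$ of the span of their eigenvectors. A grid in this span gives $\mathcal Y$, of size bounded in terms of $K$ and $\delta'$.

For large $n$, the inexact tests in Steps 2 and 3 accept every deficit up to half the threshold, and reject every deficit above twice the threshold.

**LEMMA A.5.** *In every window, $\operatorname{diam}\Gamma_i\le CV_i+C\sqrt\delta$. If $\phi$ lies in a window and $\mu$ maximizes $J(\phi,\cdot)$ to within $\delta$, then $a^\phi$ is $C\delta^{1/8}$-stable at $\mu$.*

*Proof.* The first claim follows from (A.9).

Let $u_i=(\max\Gamma_i-\phi_i^y)_+$. By the definition of $\Gamma_i$, raising only the $i$th coordinate of $\phi^y$ by $u_i$ lowers $J$ by at most $3\delta n$. Lemma A.2 then gives

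$$2\delta n^2\ge J(\phi^y+u)-J(\phi^y)\ge-3\delta n^2+\frac\ell{2n}|Wu|^2-Cn.$$

By (A.9) and (A.10) with $\zeta=\sqrt\delta$, we get $\|u\|\le C\delta^{1/4}n$. The same argument applies to downward moves. Thus $\|\phi-\phi^y\|\le C\delta^{1/4}n$ for every $\phi\in\mathcal W^y$.

By (A.8), both $D(\phi,\mu^y)$ and $D(\phi,\mu)$ are at most $C\delta^{1/4}n^2$. By (A.7), $\|\mu-\mu^y\|\le C\delta^{1/8}n^2$. Using (A.8) again,

$$D_i(\phi_i,\mu_i\mid\phi,\mu)\le\delta+D_i(\phi_i\mid\phi,\mu)\le C\delta^{1/8}n.$$

Now (A.7) gives (S1) and (S2). Condition (S0) holds by the choice of $\mu$. ∎

Fix $\delta$ so small that these fields are $\eta_0/2$-stable, and that $\operatorname{diam}\Gamma_i>\eta_0/8$ implies $V_i\ge c$.

**LEMMA A.6.** *If $\delta'$ is small enough, the random vector $\phi$ of (2.2) lies in some window with probability at least $1/2$.*

*Proof.* Poisson summation gives $\mathbb Ee^{t\xi_i}\le e^{nt^2/2\theta}$. Hence $\phi\in\Gamma^n$ with probability $1-o(1)$. Since $|\Gamma|=3n+1$, we also have $F(\phi)\ge\max_{\Gamma^n}F-Cn\log n$ with probability $1-o(1)$. Rounding shows that $\max_{\Gamma^n}J\ge J^*-\theta$. So (A.2) gives $D(\phi)\le Cn^{3/2}$ on these events.

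For such a $\phi$, choose $y\in\mathcal Y$ with $|W\phi-y|\le\delta'n^{3/2}$. The function

$$\psi\mapsto D(\psi)+\frac\ell{2n}|W\psi-y|^2$$

is nonnegative, and it is submodular by Lemma A.2. It is at most $C\delta'^2n^2$ at $\phi$. The same bound therefore holds at $\phi^y$, and then at $\phi\vee\phi^y$ and $\phi\wedge\phi^y$. In particular $y$ is kept if $\delta'$ is small.

The vector $u_i=|\phi_i-\phi_i^y|$ thus satisfies $|Wu|^2\le C\delta'^2n^3$. By (A.9) and (A.10), $\|\phi-\phi^y\|\le C\sqrt{\delta'}\,n$. Hence $D(\phi,\mu^y)\le C\sqrt{\delta'}\,n^2$. Given $\phi$, (A.7) and Lemma A.4 show that $\|g-\mu^y\|_\square\le C\delta'^{1/4}n^2$ with probability $1-o(1)$.

Separately, condition on $(\phi_j)_{j\ne i}$ and on the links that avoid $i$. By the one-node version of (A.2), the conditional probability that $\phi_i=s$ is proportional to $\exp(-D_i(s\mid\phi,g)+O(\sqrt n))$. Some $s\in\Gamma$ has bounded deficit. So with probability $1-o(1)$, we have $D_i(\phi_i\mid\phi,g)\le\delta n/4$ for all $i$.

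On the intersection of all these events, (A.8) gives

$$D_i(\phi_i\mid\phi^y,\mu^y)\le\delta n/4+C\delta'^{1/4}n\le\delta n/2$$

for small $\delta'$. Hence $\phi\in\mathcal W^y$. ∎

Fix such a $\delta'$. The number of windows is now bounded in terms of $K$. Let

$$G(\phi)=\frac{2\theta}n\,\mathbb E_{a^\phi}\|X\|.$$

**LEMMA A.7.** *Let $s<s'$ lie in $\Gamma_i$, let $t<t'$ lie in $\Gamma_j$, and fix the other coordinates in the same window. Then*

$$\Delta_i\Delta_jF\le C(s'-s)(t'-t),\qquad0\le G(s',t)-G(s,t)\le C(V_i+n^{-2})(s'-s).$$

*Proof.* The sets $\Gamma_i$ may have gaps, inside which stability can fail. Call a step *short* if its length is at most $\eta_0/8$, and *long* otherwise. Every step has length at least $\theta/n$. Fields within $\eta_0/2$ of those of a point of the window are $\eta_0$-stable, so Proposition A.1 applies to them.

Let $\mathbb E^v_{s,t}$ denote expectation with $\phi_i=s$, $\phi_j=t$ and every field raised by $v$. Then

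$$\Delta_i\Delta_jF=\int_t^{t'}\big(\mathbb E^0_{s',u}d_j-\mathbb E^0_{s,u}d_j\big)\,du.$$

Suppose first that $s'-s$ is short. In Proposition A.1 we have $z_e\le Cw_e(s'-s)$ on the links of $i$, and $z_e=0$ elsewhere. This gives the upper bound on the increment of $G$. If $t'-t$ is also short, it bounds the integrand by $C(s'-s)$. The increment of $G$ is nonnegative by FKG.

For long steps we use a comparison that holds for all fields. Put $v_0=\bar h/n$. Suppose that $b$ and $b'$ differ only on the links of one node, and that $f$ is increasing and does not depend on those links. Then

$$\mathbb E_{b'}f\le\mathbb E_{b+v_0}f. \tag{A.11}$$

Indeed, conditioning on that node's links adds between $0$ and $v_0$ to each remaining field. The conditional fields are thus at most $b+v_0$ on the left, and at least $b+v_0$ on the right.

Now let $s'-s$ be long. By (A.11) and Proposition A.1,

$$\mathbb E^0_{s',t}\|X\|-\mathbb E^0_{s,t}\|X\|\le n+\mathbb E^{v_0}_{s,t}\|X\|-\mathbb E^0_{s,t}\|X\|\le Cn. \tag{A.12}$$

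Since $V_i\ge c$ in this case, the bound on $G$ follows. Also by (A.11),

$$\Delta_i\Delta_jF\le(t'-t)+\int_t^{t'}\big(\mathbb E^{v_0}_{s,u}d_j-\mathbb E^0_{s,u}d_j\big)\,du.$$

If $t'-t$ is short, the integrand is at most $C$ by Proposition A.1, which suffices.

If $t'-t$ is also long, note that the integral is a mixed difference of $\Lambda$ in $(u,v)$. It therefore equals

$$\int_0^{v_0}\big(\mathbb E^v_{s,t'}\|X\|-\mathbb E^v_{s,t}\|X\|\big)\,dv.$$

The argument for (A.12), applied at node $j$, bounds this integrand by $Cn$. So the integral is at most $C$. The remaining case follows by exchanging $i$ and $j$. ∎

### A.4. Proof of Theorem 3.1

The lower bound holds because the difference is a divergence. For bounded $n$, the point mass at $\phi=0$ gives the upper bound uniformly in $\alpha$. So let $n$ be large.

By Lemma A.6, some window $\mathcal W$ has probability at least $c$. It suffices to show that the restriction of $F$ to $\mathcal W$ has gap at most $C\log n$.

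By (2.2), $\sum_i\phi_i-G(\phi)$ is the conditional mean of $\frac\theta n\sum_i\xi_i$ given $\phi$. Its second moment is therefore at most $\theta$. From now on condition on $\phi\in\mathcal W$. Then

$$\mathbb E\Big(\sum_i\phi_i-G(\phi)\Big)^2\le C. \tag{A.13}$$

For $0<t\le\ell$, observe

$$Y_t=\sqrt{t/n}\;W\phi+\mathcal N,$$

where $\mathcal N$ is an independent standard Gaussian vector in $\mathbb R^n$. Conditioning on $Y_t$ adds $-\frac t{2n}|W\phi|^2$ and a linear function to $F$. By Lemma A.2, the conditional law is log-supermodular. Let

$$M(t)=\mathbb E\operatorname{Var}\Big(\sum_i\phi_i\,\Big|\,Y_t\Big).$$

The statistic $(tn)^{-1/2}\sum_k(Y_t)_k$ equals $\sum_iV_i\phi_i$ plus noise of variance $1/t$. Hence

$$\mathbb E\operatorname{Var}\Big(\sum_iV_i\phi_i\,\Big|\,Y_t\Big)\le\frac1t.$$

Let $G^*=C\sum_i(V_i+n^{-2})\phi_i$, with $C$ from Lemma A.7. Both $G^*-G$ and $G^*+G$ increase on $\mathcal W$. By FKG their conditional covariance is nonnegative, so $\operatorname{Var}(G\mid Y_t)\le\operatorname{Var}(G^*\mid Y_t)$. Together with (A.13) and the boundedness of the $\phi_i$, this gives

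$$M(t)\le C\min\{n^2,\ 1+1/t\}.$$

All conditional covariances of the $\phi_i$ are nonnegative, and $0\le w_{ki}\le1$. Therefore $\operatorname{Var}((W\phi)_k\mid Y_t)\le\operatorname{Var}(\sum_i\phi_i\mid Y_t)$ for every $k$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the minimum mean-square error (Guo et al., 2005). Thus

$$I(\phi;Y_\ell)=\frac1{2n}\int_0^\ell\sum_k\mathbb E\operatorname{Var}\big((W\phi)_k\mid Y_t\big)\,dt\le\frac12\int_0^\ell M(t)\,dt\le C\log n.$$

By Lemmas A.1 and A.7, the gap on $\mathcal W$ is at most $I(\phi;Y_\ell)+CM(\ell)\le C\log n$. ∎

### A.5. Proof of Proposition 4.1

The last proof shows that some product law supported on a window has $\mathcal L(q)\ge\log Z_n-C\log n$. No product law has $\mathcal L(q)>\log Z_n$. It remains to implement the steps. Since $|a_e|\le n$, all objectives are bounded by a polynomial in $n$.

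Step 1 is an eigenvector computation. After discretizing $[0,1]$, Lemma A.3 maximizes $\Phi_b$, or its restriction to a row, with any inverse polynomial error. This evaluates $J(\phi)$ and $\max_rJ_i(s,r\mid\phi,\mu)$. By Lemma A.2, a second application of Lemma A.3 finds $\phi^y$ and $\max_{\Gamma^n}J$. Restricting the maxima in $J^*$ and $D_i$ to $\Gamma$ costs only a bounded error. This implements Steps 2 and 3.

For Step 4, describe each marginal by its tail probabilities $q_i([s,\infty))$, $s\in\Gamma_i$. These decrease in $s$. We check that $\mathcal L$ is supermodular in these coordinates.

The entropy is a sum of concave functions of differences of consecutive coordinates, and each such term is supermodular. For $\mathbb E_qF$, draw $\phi\sim q$ and $\phi'\sim q'$ by applying the quantile functions to the same independent uniform variables. Then $\phi\vee\phi'$ and $\phi\wedge\phi'$ have the product laws whose tails are the maxima and the minima of the two sets of tails. So the supermodularity of $F$ passes to $\mathbb E_qF$.

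Rounding the tails to an inverse polynomial grid changes $\mathcal L$ by at most $1$. To evaluate $\mathbb E_qF$, average $F$ over polynomially many draws from $q$. Every draw lies in the window, so Lemma A.5 and Proposition A.1 evaluate $F$ there. Lemma A.3 now completes Step 4. A union bound over the polynomially many randomized evaluations gives success probability at least $3/4$. ∎

### A.6. Proof of Theorem 3.2

For bounded $n$ we enumerate all networks, so let $n$ be large.

*Removing the bound on the fields.* Extend $o$ to $o'$ by giving every unassigned link with $|a_e|>n$ the value $\mathbf 1\{a_e>0\}$. Changing one link changes $Q_n(g)-\langle a,g\rangle$ by at most $C$. Hence

$$1\le Z_n(o)/Z_n(o')\le(1+e^{C-n})^N\le2.$$

Define a new model by setting $a_e=n$ or $a_e=-n$ on the links to which $o'$ assigns $1$ or $0$. Its constant satisfies $1\le\tilde Z_n/\tilde Z_n(o')\le2$ for the same reason. The ratio $\tilde Z_n(o')/Z_n(o')$ is explicit. So Proposition 4.1 estimates every $Z_n(o)$ within a factor $R=n^C$.

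*Sampling.* We follow Sinclair and Jerrum (1989). Order the unassigned links, and form the binary tree of their successive assignments. Its root is $o$ and its depth is at most $N$.

Give the edge above a vertex $o''$ the conductance $\hat Z(o'')$. At a leaf, $\hat Z$ is the exact weight $e^{Q_n}$. Elsewhere it is the median of $O(N+\log(1/\varepsilon))$ estimates of $Z_n(o'')$, computed when first needed and then stored. We may regard all the medians as drawn in advance. With probability at least $1-\varepsilon/4$, all are correct within the factor $R$.

Consider the lazy random walk with these conductances. Its stationary law, conditioned on the leaves, is exactly $\pi_n(\cdot\mid o)$. The total conductance is at most $NRZ_n(o)$. Hence the leaves have stationary mass at least $1/(2NR)$, and the root has mass at least $1/(2NR^2)$.

The edge above $o''$ and all the edges below it have total conductance at most $NR^2\hat Z(o'')$. Apply this to the top vertex of each connected component of a set that avoids the root. It follows that the bottleneck ratio of the walk is at least $1/(4NR^2)$.

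By Cheeger's inequality, a run of $n^C\log(2/\varepsilon)$ steps from the root ends within total variation distance $\varepsilon/(16NR)$ of stationarity. Make $O(NR\log(2/\varepsilon))$ independent runs and return the first endpoint that is a leaf. If there is none, return any completion of $o$. This proves part 2.

*Counting.* We use the reduction of Jerrum et al. (1986). Assign the links one at a time. At each stage, draw polynomially many samples from the current conditional law and give the next link its more frequent value. With high probability, each chosen value has conditional probability at least $1/3$, and its frequency estimates that probability within a factor $e^{\varepsilon/N}$.

For the resulting network $g$, the product of the conditional probabilities is $e^{Q_n(g)}/Z_n(o)$. Dividing $e^{Q_n(g)}$ by the product of the frequencies proves part 1. ∎

### A.7. Proof of Corollary 3.1

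Each partial derivative of the log-likelihood is a difference of two expectations of a sufficient statistic, so it is $O(n^3)$. A grid with $O((n^3/\varepsilon)^{k+2})$ points therefore contains a point whose log-likelihood is within $\varepsilon/2$ of the maximum. Evaluate the log-likelihood to within $\varepsilon/4$ at every grid point, using Theorem 3.2 and medians, and return the best point. ∎
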